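\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\Eb}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Rb}{\mathbb{R}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Tc}{\mathcal{T}}
\newcommand{\Reg}{\mathrm{Regret}}
\newcommand{\norm}[1]{\lVert#1\rVert}

\title{A Short Proof of the Regret Bound for Thompson Sampling\\
in Online RLHF with General Function Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Thompson sampling is a natural way to explore in reinforcement learning from human feedback (RLHF). Feng and Fu stated an $\mathcal O(H\sqrt{dT\beta})$ bound on its Bayesian regret, where $H$ is the horizon, $d$ is the Bellman eluder (BE) dimension of the completed action-value class, and $\beta$ scales with its log-bracketing number. We give a short, self-contained proof of this bound, with constant $4$. Their statement is ambiguous about which model's Bellman operator defines $d$, and we take the maximum over the class, as is customary for eluder dimensions. The main observation is that the completed class is convex, and that a convex class of eluder dimension $d$ is approximately linear of dimension $d$. The information-ratio argument for linear bandits then applies. No likelihood generalization bound, confidence set, concentration inequality or eluder pigeonhole lemma is needed.
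\end{abstract}

\section{Introduction}
In reinforcement learning from human feedback (RLHF), rewards are hidden, and the learner is told only which of two trajectories is preferred~\cite{Christiano}. An online learner must also choose what to compare. Thompson sampling (TS)~\cite{Thompson} makes this choice by drawing a model from the posterior and acting greedily.

Feng and Fu~\cite{FF} study TS with a general class of action-value functions. Their main theorem bounds the Bayesian regret by the Bellman eluder (BE) dimension and the bracketing number of the class, after it has been completed under mixtures. Their argument goes through a generalization bound for the maximum likelihood estimator (MLE), a confidence set, a martingale inequality, a bound on the squared Bellman error at each step, and the pigeonhole lemma of~\cite{Jin}. In this work, we prove the theorem without any of these. Our contributions are as follows.

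First, we show that the completion makes the class \emph{approximately linear}. A greedy choice gives at most $d$ linear measurements that nearly determine a function in the class, and the Hahn--Banach theorem makes the reconstruction linear. Linear structure survives summing over steps and subtracting two trajectories, which is what preference feedback requires.

Second, we deduce the regret bound by an \emph{information-ratio} calculation. Besides Hahn--Banach, the whole proof uses only the inequalities of Cauchy--Schwarz, Jensen and Pinsker, and the chain rule for mutual information.

Third, we avoid a gap in the earlier argument. Comparisons cannot detect a constant shift of the reward, so the squared Bellman error of the sampled function can grow linearly (Appendix~\ref{app:examples}). Our proof never estimates it.

\subsection{Related works}
{\bf RLHF theory.} Comparing each new policy with its predecessor, and subtracting the predecessor's value in the analysis, are ideas of Wu and Sun~\cite{WuSun}. Their model-based TS is analyzed through MLE bounds. Information ratios have been applied to preference-based RL by Novoseller et al.~\cite{Novoseller} and Qi et al.~\cite{Qi}. Chen et al.~\cite{Chen} show that trajectory-level feedback can be exponentially harder than per-step feedback, so per-step complexity measures do not transfer automatically. We know of no other proof of the theorem of~\cite{FF}.

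{\bf Thompson sampling (TS).} Our regret calculation follows Russo and Van Roy~\cite{RVR}, and~\eqref{eq:decouple} below is a form of the inequality behind their Proposition~5. Measuring information about a cell of a partition comes from Dong and Van Roy~\cite{Dong}. The version closest to ours is the lifted information ratio of Neu et al.~\cite{Neu}, which is related to Zhang's decoupling coefficient~\cite{Zhang}.

{\bf Eluder dimension and linear structure.} The eluder dimension was introduced in~\cite{RVR13} and its Bellman version in~\cite{Jin}. For kernel classes it is comparable to information gain~\cite{Huang}. Our Hahn--Banach step is the classical argument of Smolyak and Bakhvalov that linear recovery is optimal on a symmetric convex class~\cite{Bakhvalov}. What we add is the choice of a symmetric set to which the BE dimension applies, and which controls the uniform and mean-square errors together.

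\section{Preliminary}
{\bf Notation:} We write $[n]=\{1,\dots,n\}$, $\mu(g)=\Eb_{x\sim\mu}g(x)$ and $\norm{Y}_2=(\Eb Y^2)^{1/2}$. As in~\cite{FF}, measurability is taken for granted and maxima over actions are attained. Ties are broken by a fixed rule.

{\bf Markov decision processes (MDP).} An episode has $H$ steps, starts at a fixed state $s_1$, and follows transition kernels $P_h$. The rewards $r_h:\mathcal S\times\mathcal A\to[0,1]$ are unknown. The kernels are known, as in~\cite[Section~3]{FF}. A policy $\pi$ induces a law $\mu_h^\pi$ of $(s_h,a_h)$ and has value $V^\pi=\sum_h\mu_h^\pi(r_h)$. The optimal value is $V^*$.

{\bf Reinforcement learning with human feedback (RLHF).} In round $t$ the learner runs policies $\pi_t^0,\pi_t^1$, obtains trajectories $\tau_t^0,\tau_t^1$, and sees a bit $o_t$ with
\[
\Pb(o_t=0\mid\tau_t^0,\tau_t^1,r)=\Phi\big(r(\tau_t^0)-r(\tau_t^1)\big),
\qquad r(\tau)=\sum_{h=1}^Hr_h(s_h,a_h).
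\]

\begin{assumption}[Link function]\label{as:link}
The link $\Phi:\Rb\to[0,1]$ is differentiable, and $0<\kappa^{-1}\le\Phi'\le\bar\kappa^{-1}$ on $[-H,H]$.
\end{assumption}
In particular $\kappa\ge\bar\kappa$. Also $\kappa\ge2H$, because $\Phi(H)-\Phi(-H)\le1$.

\subsection{Function approximation}
Let $\Fc=\Fc_1\times\dots\times\Fc_H$, where $\Fc_h$ consists of functions $\mathcal S\times\mathcal A\to[0,H-h+1]$. Functions at step $H+1$ are zero. Write $(P_hu)(s,a)=\Eb_{s'\sim P_h(\cdot|s,a)}\max_{a'}u(s',a')$. A tuple $f=(f_1,\dots,f_H)$, which we call a model, determines rewards, Bellman operators and values:
\[
r_h^f=f_h-P_hf_{h+1},\qquad \Tc_h^fu=r_h^f+P_hu,\qquad V_f^\pi=\sum_h\mu_h^\pi(r_h^f).
\]
Since $f_h=\Tc_h^ff_{h+1}$, the greedy policy $\pi_f$ maximizes $V_f^\pi$.

The bracketing number $N_{[]}(\omega,\mathcal C)$ is the least number of sets $\{g:l\le g\le u\}$ with $\norm{u-l}_\infty\le\omega$ that cover $\mathcal C$.

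\subsection{Bellman eluder dimension}
\begin{definition}[Distributional eluder dimension~\cite{Jin}]
For a function class $\Psi$ and a family $\Pi$ of distributions, $\dim_{\rm DE}(\Psi,\Pi,\epsilon)$ is the largest $n$ for which there are $\epsilon'\ge\epsilon$ and pairs $(\phi_i,\mu_i)\in\Psi\times\Pi$, $i\in[n]$, with $\sum_{j<i}\mu_j(\phi_i)^2\le\epsilon'^2$ and $|\mu_i(\phi_i)|>\epsilon'$.
\end{definition}

\begin{definition}[BE dimension]\label{def:BE}
For a product class $\Gc$ and families $\Pi=(\Pi_h)_{h\in[H]}$, let
\[
\dim_{\rm BE}(\Gc,\Pi,\epsilon)=1\vee\sup_{q\in\Gc}\max_{h\in[H]}\dim_{\rm DE}(\Gc_h-\Tc_h^q\Gc_{h+1},\Pi_h,\epsilon).
\]
\end{definition}
The two families of interest are the point masses $\Pi_{\Delta,h}$ and the greedy occupancies $\Pi_{\Gc,h}=\{\mu_h^{\pi_g}:g\in\Gc\}$. We discuss the supremum over $q$ in Section~\ref{sec:guarantee}.

\section{Posterior sampling}
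The true model $f^*$ is drawn from a known prior $p_0$, and $r=r^{f^*}$. After $t$ rounds its posterior is
\begin{equation}\label{eq:posterior}
p_t(df)\propto p_0(df)\prod_{i=1}^t\Pb(o_i\mid\tau_i^0,\tau_i^1,r^f).
\end{equation}
Following~\cite[Section~3]{FF}, performance is measured by the Bayesian regret
\[
\Reg(t)=\Eb\sum_{i=1}^t\big(2V^*-V^{\pi_i^0}-V^{\pi_i^1}\big).
\]

\subsection{Function class completion}
The completion in~\cite[Definition~3.1]{FF} adds to $\Fc$ all possible priors and their posteriors, each represented by its mean function. Thus $\Gc=\Gc_1\times\dots\times\Gc_H$, where $\Gc_h$ is the set of means of distributions on $\Fc_h$. We use only that $\Gc_h$ contains $\Fc_h$ and is closed under mixtures. (An informal remark on finite classes in~\cite{FF} counts the posteriors of one prior only. We follow the definition.)

\begin{assumption}[Generalized realizability]\label{as:real}
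Almost surely $f^*\in\Fc$.
\end{assumption}

\begin{assumption}[Generalized completeness]\label{as:complete}
For some $q\in\Gc$, we have $\Tc_h^q\Gc_{h+1}\subseteq\Gc_h$ for all $h$.
\end{assumption}
Any one $q$ will do, for example a realized model or the prior mean.

\section{Model-free Thompson sampling algorithm}
In this section, we recall the algorithm, state its guarantee and prove it.

\subsection{Algorithm}
\begin{algorithm}[H]
\caption{Thompson sampling for online RLHF~\cite{FF}}\label{alg}
\begin{algorithmic}[1]
\STATE Let $\pi_0^0$ be the uniform policy.
\FOR{$t=1,\dots,T$}
\STATE Sample $f^t\sim p_{t-1}$, and put $\pi_t^0=\pi_{f^t}$ and $\pi_t^1=\pi_{t-1}^0$.
\STATE Run both policies, observe $(\tau_t^0,\tau_t^1,o_t)$, and form $p_t$ by~\eqref{eq:posterior}.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Theoretical guarantee}\label{sec:guarantee}
\begin{theorem}[Regret of Algorithm~\ref{alg}; Theorem~4.1 of~\cite{FF}]\label{thm:main}
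Let Assumptions~\ref{as:link}, \ref{as:real} and~\ref{as:complete} hold. For $T\in\mathbb N$ and $\delta\in(0,1]$, put
\[
d=\min_{\Pi\in\{\Pi_\Delta,\Pi_\Gc\}}\dim_{\rm BE}(\Gc,\Pi,T^{-1/2}),\qquad
N=\max_hN_{[]}\Big(\frac{\bar\kappa}{2T},\Gc_h\Big),\qquad
\beta=98\kappa^2\log\frac{2HN}{\delta}.
\]
Then $\Reg(t)\le4H\sqrt{dt\beta}$ for all $t\in[T]$.
\end{theorem}

{\bf The probability.} The bound is asserted in~\cite{FF} with probability $1-\delta$. Since $\Reg(t)$ is an expectation, we obtain it surely. The choice $\delta=1/T$ gives their Theorem~4.2 as well. The expectation cannot be dropped: for the realized regret the high-probability bound is false (Appendix~\ref{app:examples}).

{\bf The dimension.} A Bellman operator depends on the underlying model, and the notation of~\cite{FF} suppresses this dependence. That paper uses both realized and averaged models, and its comment on Assumption~3.2 admits any $Q^*\in\Gc$. We therefore read its $d$ as uniform over $\Gc$. This maximum, and the convention $d\ge1$, are standard for eluder dimensions~\cite[Section~5.2.2]{FR}. Evaluating the dimension only at the realized models, or only at the prior mean, could give a smaller number. Appendix~\ref{app:realized} proves the first variant for $\Pi_\Delta$ and large $T$. We make no other claim about these variants.

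\subsection{Key ideas in proving Theorem~\ref{thm:main}}
Fix $\Pi\in\{\Pi_\Delta,\Pi_\Gc\}$. We need only those eluder sequences in which the earlier measurements vanish exactly.

\begin{definition}[Ladder]
An \emph{$\eta$-ladder of length $n$} at step $h$ consists of $c,g_1,\dots,g_n\in\Gc_h$ and $\mu_1,\dots,\mu_n\in\Pi_h$ such that $\mu_j(g_i-c)=0$ for $j<i$, and $|\mu_i(g_i-c)|>\eta$ for all $i$.
\end{definition}

Both complexity measures limit the length of a ladder.

\begin{lemma}[Ladders are short]\label{lem:short}
If there is an $\eta$-ladder of length $n$ at step $h$, then $n\le\dim_{\rm BE}(\Gc,\Pi,\eta)$. Moreover, $(K+1)^n\le N_{[]}(\omega,\Gc_h)$ for every integer $K\ge1$ with $nK\omega\le\eta$.
\end{lemma}

When there is no long ladder, every occupancy measure acts on $\Gc_h$ almost as a linear combination of a few fixed measures.

\begin{lemma}[Linearization]\label{lem:linear}
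Suppose there is no $\eta$-ladder of length $n$ at step $h$. Let $X$ be a random element of $\Gc_h$ with mean $m$. Then there are $k<n$, distributions $\mu_1,\dots,\mu_k$ and a bounded map $w:\Pi_{\Gc,h}\to\Rb^k$ such that, for every $\mu\in\Pi_{\Gc,h}$, the signed measure $e_\mu=\mu-\sum_jw_j(\mu)\mu_j$ satisfies
\[
\sup_{g\in\Gc_h}|e_\mu(g-m)|\le2n\eta,\qquad \norm{e_\mu(X-m)}_2\le\sqrt{8n}\,\eta.
\]
\end{lemma}

The two lemmas are proved in Appendix~\ref{app:lemmas}. Linearization gives a regret bound of the familiar form $\sqrt{\text{dimension}\times\text{time}\times\text{entropy}}$.

\begin{proposition}\label{prop:regret}
Suppose no step has an $\eta$-ladder of length $n$. Suppose also that $p_0$ is carried by $J$ disjoint cells, and that $\max_h\norm{f_h-f'_h}_\infty\le\omega$ whenever $f,f'$ share a cell. Then, under the assumptions of Theorem~\ref{thm:main},
\[
\Reg(t)\le H+2\kappa\sqrt{Hnt\log J}+12H^{3/2}t\,(\sqrt n\,\omega+2n\eta).
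\]
\end{proposition}

\subsection{Proof of Theorem~\ref{thm:main}}
Steps I--III prove Proposition~\ref{prop:regret}, and Step IV chooses its parameters.

{\bf Step I: Centering the regret.} Let $\rho_i$ be the conditional expectation of $V^*-V^{\pi_i^0}$ given the samples and observations of the rounds before $i$. Each comparator is the preceding policy, so
\begin{equation}\label{eq:sum}
\Reg(t)\le H+2\sum_{i=1}^t\Eb\rho_i.
\end{equation}
Fix $i$. Up to and including~\eqref{eq:info}, we condition on this history and drop the index $i$. Then $\pi^1$ is fixed, and $f=f^*$ and $g=f^i$ have the same law. With $\tau=(\tau^0,\tau^1)$, the pair $(g,\tau)$ is independent of $f$.

Let $\bar V^\pi$ be the posterior mean of $V_f^\pi$, and define
\[
M(f,g)=(V_f^{\pi_g}-\bar V^{\pi_g})-(V_f^{\pi^1}-\bar V^{\pi^1}),\qquad
Y=r^f(\tau^0)-r^f(\tau^1).
\]
We have $\Eb V_f^{\pi_g}=\Eb\bar V^{\pi_g}=\Eb\bar V^{\pi_f}$, and the second bracket in $M$ has mean zero. Also, $M(f,g)$ is the conditional expectation of $Y-\Eb[Y|\tau]$ given $(f,g)$. Hence
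\begin{equation}\label{eq:center}
\rho=\Eb M(f,f),\qquad \norm{M(f,g)}_2\le\sigma:=\norm{Y-\Eb[Y|\tau]}_2.
\end{equation}

{\bf Step II: Linearizing and decoupling.} With $q$ from Assumption~\ref{as:complete},
\[
r_h^f=r_h^q+f_h-\Tc_h^qf_{h+1}.
\]
The first term is deterministic, and both $f_h$ and $\Tc_h^qf_{h+1}$ lie in $\Gc_h$. So $V_f^{\pi_g}-\bar V^{\pi_g}$ is a sum of $2H$ terms $\pm\mu_h^{\pi_g}(X-\Eb X)$, where $X\in\Gc_h$ depends only on $f$. Apply Lemma~\ref{lem:linear} to each term. Use one more coordinate for the second bracket in $M$, which does not depend on $g$. This gives
\[
M(f,g)=\langle a(f),b(g)\rangle+R(f,g),
\]
where $a$ and $b$ are bounded vectors of dimension at most $2H(n-1)+1\le2Hn$. The remainder satisfies $|R|\le4Hn\eta$ everywhere, and $\norm{R(f,g)}_2\le2H\sqrt{8n}\,\eta$ because $f$ and $g$ are independent.

Let $\Lambda=\Eb\,b(f)b(f)^\top$, with pseudoinverse $\Lambda^+$. Almost surely $b(f)$ lies in the range of $\Lambda$, so Cauchy--Schwarz gives
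\begin{equation}\label{eq:decouple}
\Eb\langle a(f),b(f)\rangle
\le\sqrt{\Eb\,b(f)^\top\Lambda^+b(f)}\,\sqrt{\Eb\,a(f)^\top\Lambda a(f)}
=\sqrt{\operatorname{rank}\Lambda}\;\norm{\langle a(f),b(g)\rangle}_2.
\end{equation}
Together with~\eqref{eq:center}, this yields
\begin{equation}\label{eq:round}
\rho\le\sqrt{2Hn}\,\big(\sigma+2H\sqrt{8n}\,\eta\big)+4Hn\eta
\le\sqrt{2Hn}\,\sigma+12H^{3/2}n\eta.
\end{equation}

{\bf Step III: Bounding the variance by information.} Let $Z$ be the cell containing $f$. Put
\[
\theta=\Pb(o=0\mid Z,\tau)=\Eb[\Phi(Y)\mid Z,\tau],\qquad \bar\theta=\Pb(o=0\mid\tau).
\]
Within a cell each $r_h^f(s,a)$ varies by at most $2\omega$. Thus, given $(Z,\tau)$, the variable $Y$ lies in a closed subinterval of $[-H,H]$ of length at most $4H\omega$. By monotonicity this interval also contains $\Phi^{-1}(\theta)$. The conditional mean minimizes squared error, and $\Phi^{-1}$ is $\kappa$-Lipschitz on $\Phi([-H,H])$. Therefore
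\begin{equation}\label{eq:info}
\sigma\le\norm{Y-\Phi^{-1}(\bar\theta)}_2
\le4H\omega+\kappa\norm{\theta-\bar\theta}_2
\le4H\omega+\kappa\sqrt{I/2},
\end{equation}
where $I=I(Z;o\mid\tau)$ is the mutual information and the last step is Pinsker's inequality.

Now restore the index $i$. The quantity $I_i$ is at most the information about $Z$ in all of $(f^i,\tau_i,o_i)$, given the history. By the chain rule, $\sum_i\Eb I_i$ is at most the entropy of $Z$, hence at most $\log J$. Cauchy--Schwarz gives
\[
\sum_{i=1}^t\Eb\sigma_i\le4H\omega t+\kappa\sqrt{(t\log J)/2}.
\]
Substituting into~\eqref{eq:round} and~\eqref{eq:sum} proves Proposition~\ref{prop:regret}.

{\bf Step IV: Choosing the parameters.} We may assume $T>d\beta$, since otherwise $\Reg(t)\le2Ht\le2H\sqrt{dt\beta}$. Let $\Pi$ attain the minimum defining $d$, and put
\[
\eta=T^{-1/2},\qquad\omega=\frac{\bar\kappa}{2T},\qquad
\ell=\log(2N),\qquad n=1+\min\{d,\lfloor\log_2N\rfloor\}.
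\]
From $n\le2d$ and $n\le\ell/\log2$ we get $n^2\le3d\ell\le T/\kappa^2$, and so $n\omega\le\eta/2$. Either $n>d$ or $2^n>N$, so Lemma~\ref{lem:short} with $K=1$ excludes $\eta$-ladders of length $n$. The brackets at the $H$ steps partition $\Fc$ into $J\le N^H$ cells of diameter at most $\omega$. Apply Proposition~\ref{prop:regret}, and use $t\eta\le\sqrt t$ and $\sqrt H\le\kappa/2$:
\begin{align*}
\Reg(t)&\le H+2H\kappa\sqrt{nt\ell}+30H^{3/2}n\sqrt t\\
&\le(1+2\sqrt2+15\sqrt3)\,H\kappa\sqrt{dt\ell}\;\le\;4H\sqrt{dt\beta}.
\end{align*}
The last inequality holds because $\beta\ge98\kappa^2\ell$. \qed

\section{Conclusion}
We proved the regret bound of Feng and Fu by reducing it to the information-ratio calculation for linear bandits. After completion, the values are approximately linear in $\mathcal O(Hd)$ coordinates, and the bracket containing the model has entropy at most $H\log N$. The product of these two quantities accounts for the bound $\mathcal O(H\kappa\sqrt{dt\log(2N)})$. The proof uses known transitions, as does the algorithm, and does not address estimating them.

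\appendix
\section{Proofs of the key lemmas}\label{app:lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:short}]
Choose $q\in\Gc$ with $q_h=c$. Then $g_i-c=g_i-\Tc_h^qq_{h+1}$ is a Bellman residual, and the first claim follows from the definitions.

For the second, consider the functions
\[
c+\sum_{i=1}^n\frac{k_i}{nK}(g_i-c),\qquad k\in\{0,\dots,K\}^n.
\]
They lie in $\Gc_h$ by convexity. If two vectors $k$ first differ at index $i$, the corresponding functions have $\mu_i$-means more than $\eta/(nK)\ge\omega$ apart. So no bracket contains two of them.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:linear}]
Consider the symmetric convex sets
\[
U=\{u:m+u\in\Gc_h,\ m-u\in\Gc_h\},\qquad B=U+\tfrac1n(\Gc_h-\Gc_h).
\]

\emph{Choosing the measurements.} For as long as possible, pick pairs $(\phi_i,\mu_i)\in B\times\Pi_h$ with $\mu_j(\phi_i)=0$ for $j<i$ and $|\mu_i(\phi_i)|>2\eta$. Suppose we obtain $n$ pairs. Write $\phi_i=u_i+(y_i-z_i)/n$ with $u_i\in U$ and $y_i,z_i\in\Gc_h$. Then
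\[
c=\frac m2+\frac1{2n}\sum_{j=1}^nz_j,\qquad
g_i=c+\frac{\phi_i}2=\frac{m+u_i}2+\frac1{2n}\Big(y_i+\sum_{j\ne i}z_j\Big)
\]
lie in $\Gc_h$ and form an $\eta$-ladder of length $n$, a contradiction. So the process stops with $k<n$ pairs.

Let $W$ be the common kernel of $\mu_1,\dots,\mu_k$ in $\operatorname{span}B$. Because the process stopped, $|\mu(\phi)|\le2\eta$ for all $\phi\in B\cap W$ and $\mu\in\Pi_h$. If $\Pi=\Pi_\Delta$, averaging extends this to every distribution $\mu$. In both cases it holds for all $\mu\in\Pi_{\Gc,h}$.

\emph{Choosing the coefficients.} Fix $\mu\in\Pi_{\Gc,h}$. Apply the Hahn--Banach theorem with the Minkowski functional of $B$. It extends $\mu|_W$ to a linear functional $e_\mu$ on $\operatorname{span}B$ with $|e_\mu|\le2\eta$ on $B$. As $\mu-e_\mu$ vanishes on $W$, it equals $\sum_jw_j(\mu)\mu_j$ for some vector $w(\mu)$. Evaluating this identity at $\phi_1,\dots,\phi_k$ gives a fixed invertible triangular system with bounded right-hand side, so $w$ is bounded.

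\emph{Bounding the errors.} The first bound holds because $(g-m)/n\in B$ for $g\in\Gc_h$. For the second, put $\xi=e_\mu(X-m)$, $A=\{\xi>0\}$ and $u=\Eb[\mathbf 1_A(X-m)]$. The functions
\[
m\pm u=\Eb\big[\big(1\pm(\mathbf 1_A-\Pb(A))\big)X\big]
\]
are mixtures of elements of $\Gc_h$, so $u\in U\subseteq B$. Since $\Eb\xi=0$, we get $\Eb|\xi|=2e_\mu(u)\le4\eta$. Hence $\Eb\xi^2\le2n\eta\,\Eb|\xi|\le8n\eta^2$.
\end{proof}

\section{Two examples}\label{app:examples}
This appendix and the next are not used in the proof of Theorem~\ref{thm:main}. Both examples have $H=1$, one state, two actions and the logistic link.

{\bf The squared Bellman error can grow linearly.} The proof in~\cite{FF} applies its Lemma~4.4 to the sample $f^t$, to conclude that its squared Bellman errors over the earlier rounds sum to $\mathcal O(\beta)$. Let $\Fc=\Gc$ be the constant functions with values in $[0,1]$, under the uniform prior. The feedback is independent of $f^*$, so $f^t$ and $f^*$ are independent and uniform. The sum in question is $(t-1)(f^t-f^*)^2$, or $(t-1)(f^t-\frac12)^2$ for the operator of the prior mean. Each is at least $(t-1)/16$ with probability at least $1/2$, whereas $\beta=\mathcal O(\log(2T/\delta))$.

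{\bf The realized regret does not obey the bound.} Let $\Fc$ consist of the reward vectors $(\frac12,0)$ and $(\frac12,1)$, and give the second prior mass $1/(2T)$. While only the first action is played, the posterior equals the prior. Consider the event that $f^*$ is the second model, the initial uniform policy plays the first action, and all $T$ samples are the first model. Its probability is
\[
\frac1{2T}\cdot\frac12\cdot\Big(1-\frac1{2T}\Big)^T\ge\frac1{8T},
\]
and on it the realized regret is at least $T/2$. But $d\le2$, and $\beta=\mathcal O(\log 2T)$ for $\delta=1/(9T)$.

\section{The dimension at the realized models}\label{app:realized}
Proposition~\ref{prop:regret} can also be used with the two complexity measures exchanged: brackets bound the ladders, and the eluder dimension bounds the number of cells. Bounds on covering numbers by the eluder dimension are due to Hanneke~\cite{Hanneke}. We prove the form we need.

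\begin{proposition}
In the setting of Theorem~\ref{thm:main}, let $d_*\ge1$ be an integer such that
\[
\dim_{\rm DE}(\Gc_h-\Tc_h^f\Gc_{h+1},\Pi_{\Delta,h},T^{-1/2})\le d_*
\]
for all $h$ and $p_0$-almost all $f$. If $T\ge\beta^8$, then $\Reg(t)=\mathcal O(H\sqrt{d_*t\beta})$ for all $t\in[T]$.
\end{proposition}

\begin{proof}
As before, assume $T>d_*\beta$, and put $\ell=\log(2N)$ and $\epsilon=T^{-1/2}$. Take
\[
\eta=T^{-3/4},\qquad K=\lfloor T^{1/8}\rfloor,\qquad n=1+\lfloor8\log N/\log T\rfloor.
\]
Then $n\le2\ell$ and $n\kappa\le\beta\le T^{1/8}$, so $nK\bar\kappa/(2T)\le\eta$. Since $(K+1)^n>N$, Lemma~\ref{lem:short} excludes $\eta$-ladders of length $n$.

Fix $h$, and start with one cell holding all models that satisfy the hypothesis. Whenever the values $f_h(x)$ of two models in a cell differ by more than $2\epsilon$ at some $x$, split the cell according to $\lfloor f_h(x)\sqrt{d_*}/\epsilon\rfloor$. A split has at most $H\sqrt{d_*T}+1\le T$ parts.

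Suppose a model $f$ undergoes $d_*+1$ splits, at points $x_1,\dots,x_{d_*+1}$. Just before the $i$th split, its cell contains a model $g$ with $|(g_h-f_h)(x_i)|>\epsilon$ and $\sum_{j<i}(g_h-f_h)(x_j)^2\le\epsilon^2$. As $g_h-f_h=g_h-\Tc_h^ff_{h+1}$, this contradicts the hypothesis. So we end with at most $T^{d_*}$ cells.

Intersecting over $h$ gives at most $T^{Hd_*}$ cells of diameter at most $\omega=2\epsilon$. The brackets give another such partition, with at most $N^H$ cells. For the smaller of the two,
\[
n\log J\le H\log N+8Hd_*\log N\le9Hd_*\ell.
\]
Since $n\eta\le\epsilon$, Proposition~\ref{prop:regret} gives
\[
\Reg(t)\le H+6H\kappa\sqrt{d_*t\ell}+48H^{3/2}\sqrt{nt}.
\]
The bounds $n\le2\ell$ and $\sqrt H\le\kappa/2$ finish the proof.
\end{proof}

\end{document}
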